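# Integrality Gap versus Approximability for Packing Integer Programs with a Fixed Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A packing integer program maximizes $wx$ subject to $Ax\le b$ and $x\in\{0,1\}^n$, where all data are nonnegative. We fix $A$, let the capacities $b$ and profits $w$ vary, and ask by how much an efficient algorithm can beat the natural linear relaxation. Assume that 3SAT needs circuits of size $2^{s^{\Omega(1)}}$ at all large input lengths $s$. We prove that if a polynomial time algorithm has ratio $\rho$ on a $\{0,1\}$ matrix of size $N$, then the natural relaxation has integrality gap at most $\rho^{3+\epsilon}(\log N)^{O(1)}$ on that same matrix. For general nonnegative matrices, the bound holds on instances where no item uses more than a fixed fraction $1-\delta$ of any capacity. The main step is unconditional: it bounds the gap in terms of the independent set problems that the matrix can express.

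Chekuri, Mydlarz and Shepherd asked whether the gain from strengthening a unit demand formulation carries over to demands that are at most the minimum capacity. Under the same assumption, we show that a unit demand ratio of $\rho$, obtained by any efficient method, implies a gap of $\rho^{3+\epsilon}(\log N)^{O(1)}$ for such demands. We also show that the exponent cannot be less than 2, so the loss is not a constant factor. For $\{0,1\}$ matrices with at most three ones per row, 2 is the correct exponent.

**Keywords:** packing integer program, integrality gap, hardness of approximation, cutting planes, independent set.

## 1 Introduction

Let $A$ be a nonnegative integer matrix with $m$ rows and $n$ columns, and let $N\ge\max\{mn,4\}$ be its encoding length. For nonnegative rational vectors $b$ and $w$, put
$$\mathrm{OPT}=\max\{wx: Ax\le b,\ x\in\{0,1\}^n\},\qquad \mathrm{LP}=\max\{wx: Ax\le b,\ x\in[0,1]^n\}.$$
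In routing applications, $A$ records which requests use which links, while capacities and profits change from one instance to the next. When LP/OPT is large, one usually turns to cutting planes, semidefinite programs or combinatorial methods. We study how much can be gained in this way for a given $A$.

An instance has *slack* $\delta\in(0,1)$ if $A_{ij}\le(1-\delta)b_i$ whenever $w_j>0$. Let $\Gamma_\delta(A)$ be the supremum of LP/OPT over such instances. For a $\{0,1\}$ matrix, let $\Gamma(A)$ be the supremum over instances with integer $b$, which we call *unit demand* instances. Then $\Gamma(A)\le\Gamma_{1/3}(A)$: give profit zero to the columns that meet a row of capacity zero, and add $1/2$ to every capacity.

The *demand version* of a $\{0,1\}$ matrix multiplies each column $j$ by a positive integer $d_j$. We always impose the no-bottleneck condition $d_{\max}\le b_{\min}$. Let $\Gamma^{dem}(A)$ be the integrality gap over all such $b,d,w$.

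An *estimator* is a deterministic polynomial time algorithm that maps $(A,b,w)$ to a number. Its *ratio* $\rho(A)$ is the infimum of those $\rho$ for which there is an $a>0$ such that, for all $b,w$, the output lies between $a\cdot\mathrm{OPT}$ and $a\rho\cdot\mathrm{OPT}$. Approximation algorithms and efficiently solvable relaxations are both estimators. Logarithms have base 2, and $\alpha(G)$ is the independence number of a graph $G$.

Four lines of earlier work are relevant.

(1) *Particular matrices:* For paths in a tree, Chekuri, Mydlarz and Shepherd [11] proved $\Gamma\le4$, and Harb [15] improved this to $5/2$. Chekuri, Quanrud and Torres [12] bound the gap by the column sums of a general matrix, under a slack condition like ours.

(2) *Hardness:* General packing programs are hard to approximate within polynomial factors [10, 16, 23]. Under the Unique Games Conjecture, integrality gaps yield matching hardness for constraint satisfaction problems [20, 22]. These reductions build new constraint systems, and so say nothing about a prescribed matrix. Feige and Jozeph [14] obtain hardness on certain specially constructed fixed factor graphs. Independent sets in restricted graph classes are treated in [5, 6].

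(3) *Submatrices with two ones per row:* Berge [3] showed that if $A$ does not contain the incidence matrix of an odd cycle, then the relaxation with unit capacities is integral. In geometric packing, bounds on the gap follow from the scarcity of short rows in submatrices [9, 13]. We make no such sparsity assumption.

(4) *Demands:* Building on Kolliopoulos and Stein [19], it is shown in [11, Theorem 3.1] that every $\{0,1\}$ matrix satisfies
$$\Gamma^{dem}(A)\le 11.542\,\Gamma(A).\tag{1}$$
That paper ends by asking for a similar theorem in which $\Gamma(A)$ is replaced by the gap of a unit demand formulation strengthened with cutting planes.

**Contribution of this paper:** Our conditional results use a weak form of the non-uniform exponential time hypothesis.

> **(CH)** There is a $\beta>0$ such that, for all sufficiently large $s$, no circuit of size $2^{s^\beta}$ decides 3SAT on inputs of length $s$.

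The main result is that the natural relaxation is polynomially close to the best efficient method, on every matrix.

**Theorem 1.1** *Assume (CH). For every estimator and every $\epsilon>0$ there is a constant $c$ such that, for all $A$ and $\delta$,*
$$\Gamma_\delta(A)\le\delta^{-1}\rho(A)^{3+\epsilon}(\log N)^c.$$

Some slack is necessary. Without it, unsplittable flow on a line has gap $\Omega(n)$ [8] but admits a constant factor approximation [7]. A logarithmic factor is also necessary. The incidence matrix of disjoint cliques of size $\lfloor\log n\rfloor$ has gap $\Omega(\log n)$, and its instances can be solved exactly in polynomial time.

The proof passes through a combinatorial parameter. Let $U$ be a set of columns. Row $i$ *isolates* a pair $\{u,v\}\subseteq U$ if
$$\sum_{j\in U\setminus\{u,v\}}A_{ij}<\min\{A_{iu},A_{iv}\}.$$
Let $G_A(U)$ be the graph on $U$ formed by the isolated pairs, and set
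$$h(A)=\max_{U\neq\emptyset}\frac{|U|}{\alpha(G_A(U))}.$$
For a $\{0,1\}$ matrix, this is the largest value of $|V(G)|/\alpha(G)$ over graphs $G$ whose edge-vertex incidence matrix is a submatrix of $A$. The next theorem needs no complexity assumption.

**Theorem 1.2** *For all $A$ and $\delta$, we have $\Gamma_\delta(A)=O(\delta^{-1}h(A)^3\log^6N)$. A $\{0,1\}$ matrix satisfies*
$$h(A)/2\le\Gamma(A)=O(h(A)^3\log^6N).$$
*If it has at most three ones per row, then $\Gamma(A)=O(h(A)^2\log^2N)$.*

**Theorem 1.3** *Assume (CH). For every estimator and every $\epsilon\in(0,1)$ there is a constant $c$ such that $\rho(A)\ge h(A)^{1-\epsilon}$ whenever $h(A)\ge(\log N)^c$.*

These results give the positive half of an answer to the question in [11].

**Theorem 1.4** *Assume (CH). For every estimator for unit demand instances and every $\epsilon>0$ there is a constant $c$ such that each $\{0,1\}$ matrix satisfies $\Gamma^{dem}(A)\le\rho(A)^{3+\epsilon}(\log N)^c$. With at most three ones per row, the exponent improves to $2+\epsilon$.*

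The negative half is that a polynomial loss cannot be avoided.

**Theorem 1.5** *There is a class of $\{0,1\}$ matrices, with $\binom n2$ rows and at most three ones per row, that has the following properties.*

1. *For unit demands, the natural relaxation has gap at least $n/3$, while $h(A)=O(\sqrt n\log^2n)$.*
2. *Adding $O(n)$ efficiently computable variables and constraints reduces the unit demand gap to $O(\sqrt n\log^2n)$, for all capacities and profits.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the demand version has no estimator with ratio $n^{1-\epsilon}$, for any fixed $\epsilon>0$. This holds even when $d_{\max}\le(1+1/n)d_{\min}$.*

Theorem 1.2, which takes most of the work, is proved in Section 2. Theorems 1.3 and 1.1 are proved in Section 3. Section 4 treats demands. It also determines the approximability exponent of independent set in $K_4$-free graphs, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

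## 2 Bounding the Integrality Gap by Graphs

We start by checking that isolated pairs behave like edge constraints.

**Lemma 2.1** *For every spanning subgraph $G'$ of $G_A(U)$, one can compute a positive integer vector $b$ for which the feasible subsets of $U$ are exactly the independent sets of $G'$.*

**Proof:** A row isolates at most one pair, namely its two largest entries in $U$. If row $i$ isolates an edge $uv$ of $G'$, put $b_i=\sum_{j\in U}A_{ij}-\min\{A_{iu},A_{iv}\}$. A subset of $U$ violates this row if and only if it contains both $u$ and $v$. For every other row put $b_i=1+\sum_{j\in U}A_{ij}$. ■

For a $\{0,1\}$ matrix, take $G'=G_A(U)$ and let $w$ be the indicator vector of $U$. Then $w/2$ is a feasible fractional solution, which gives $\Gamma(A)\ge h(A)/2$.

### 2.1 Graphs with spoilers

The difficulty in the other direction is that two columns may conflict in a row without being isolated by it. We model this as follows.

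Let $G=(V,E)$ be a graph on $n$ vertices, and let $k\ge1$. Each edge $e$ carries a set $S_e\subseteq V\setminus e$ of at most $k$ *spoilers*. For $Z\subseteq V$, let $G_Z$ be the spanning subgraph formed by the edges with $S_e\cap Z=\emptyset$. Put $\ell=\lceil\log n\rceil+1$.

**Theorem 2.2** *If $h\ge1$ and $\alpha(G_U[U])\ge|U|/h$ for all $U\subseteq V$, then*
$$\alpha(G)\ge\frac{n}{2\cdot10^7\,kh^3\ell^3}.$$

A sparse random set $U$ is unlikely to spoil a given edge. We show that if it spoils all the edges inside a large subset, then a few spoilers account for most of them. We find these spoilers by an exploration in the spirit of Kleitman and Winston [18]. We then repeat the exploration, avoiding overused spoilers, and intersect two of the resulting sets.

Assume the hypothesis of the theorem, and define
$$\eta=\frac1{16h\ell},\qquad p=\frac{\eta}{24k},\qquad M=\frac{pn}{240h\ell^2}=\frac{n}{92160\,kh^2\ell^3}.$$
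If $M<1$, the theorem is trivial. So assume $M\ge1$, which implies $\ell\ge4$ and $pn\ge240$.

Given a function $\omega$ on $V$, the *label* of an edge is $\omega(e)=\max_{s\in S_e}\omega(s)$, or $0$ if $S_e$ is empty.

**Lemma 2.3** *Let $W\subseteq V$ with $|W|\ge n/2$. There are a set $C\subseteq W$ and a function $\omega:V\to\{0,1,2,4,\dots,2^{\ell-1}\}$, vanishing outside $W$, such that:*

1. *$|C|\ge n/(32h)$ and $\sum_s\omega(s)\le30\ell^2n$;*
2. *for each $D\ge1$, every vertex meets at most $D$ edges of $G[C]$ with label $D$;*
3. *every vertex meets at most $|C|/M$ edges of $G[C]$ with label $0$.*

**Proof:** We define a weighted system of moves that does not depend on any random set. A random set then steers the choice of moves.

*States and moves.* A state consists of disjoint sets $C,Z\subseteq V$, a number $D$, and possibly a *pivot* $x\in C$. Initially $C=W$, $Z=\emptyset$, $D=2^{\ell-1}$, and there is no pivot. Degrees and neighbours refer to the current graph $F=G_Z[C]$. A vertex is *high* if its degree exceeds $D/2$.

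Without a pivot, the moves are:

- *Halve*, of weight $1/3$: delete all high vertices from $C$, and then halve $D$.
- *Select* $x\in C$, of weight $1/(3n)$: make $x$ the pivot.
- *Probe* $(v,u,s)$, for $vu\in E(F)$ and $s\in S_{vu}$, of weight $1/(3nk\deg v)$: add $v,s$ to $Z$, removing them from $C$ if present.

With pivot $x$, the moves are:

- *Clear*, of weight $1/2$: delete the neighbours of $x$ from $C$ and release the pivot.
- *Probe* $(u,s)$, for $xu\in E(F)$ and $s\in S_{xu}$, of weight $1/(2k\deg x)$: add $u,s$ to $Z$, removing them from $C$ if present.

At every state the weights sum to at most 1. Each probe adds exactly two new vertices to $Z$. The graph $F$ only shrinks, and its maximum degree is always at most $D$. A *history* is a sequence of moves from the initial state, and its weight is the product of their weights.

*The random run.* Put each vertex of $W$ in $U$ independently with probability $p$. Let $I$ be a maximum independent set of $G_U[U]$, chosen by a fixed rule. Every edge of $G[I]$ has a spoiler in $U$. Call a high vertex *blocked* if at least half of its edges in $F$ have a spoiler in $U$.

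At each state we permit certain moves, and we draw one of them with probability proportional to its weight. Without a pivot, the first applicable rule below is used.

(a) If $C\cap I$ has an unblocked high vertex, select the first such vertex.

(b) If $C\cap I$ has at least $\eta pn$ high vertices, permit all probes with $v,s\in U$.

(c) Otherwise, halve.

With pivot $x$, the rules are as follows.

(d) If more than $\eta p\deg x$ neighbours of $x$ lie in $I$, permit all probes with $u,s\in U$.

(e) Otherwise, clear.

These rules maintain $Z\subseteq U$. In (b), each high vertex of $C\cap I$ is blocked, and so contributes permitted weight at least $1/(6nk)$. The total is at least $\eta p/(6k)=4p^2$. In (d), the pivot lies in $I$, so each of its edges to $I$ has a spoiler in $U$. The permitted weight is at least $\eta p/(2k)\ge4p^2$.

When a pivot is selected, more than $D/4$ of its edges have no spoiler in $U$. Adding vertices of $U$ to $Z$ cannot spoil these edges. Hence all their other ends have left $C$ by the end of the next clear. Probes also shrink $C$, so the run reaches its $\ell$-th halving, where we stop it.

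For $0\le j\le\ell$, let $C_j,Z_j,F_j$ and $D_j=2^{\ell-1-j}$ describe the state just after the $j$-th halving, with $j=0$ denoting the start. Let $\pi_j$ be the number of selections up to then. We have just shown that
$$\pi_{j+1}-\pi_j\le4|C_j|/D_j.\tag{2}$$
Let $\Theta_j$ be the product, over all steps up to that time, of the total permitted weight. Each selection is matched with one clear, so
$$\Theta_j\ge(2p)^{|Z_j|}(6n)^{-\pi_j}3^{-j}.\tag{3}$$

*There are few probes.* Fix $j$ and consider the histories $\sigma$ that end with their $j$-th halving. For $j=0$ take just the empty history. None is a prefix of another, so their weights sum to at most 1.

Attach to each such $\sigma$ a nonnegative function $f_\sigma(U)$ of mean at most 1, and let $\sigma_j$ be the history produced by the run. Given $U$, a history that can occur has probability equal to its weight divided by the corresponding $\Theta_j$. Therefore
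$$\mathbf E\,[\Theta_jf_{\sigma_j}(U)]\le\sum_\sigma\mathrm{weight}(\sigma)\,\mathbf E f_\sigma(U)\le1.$$
With $C,Z$ denoting the final sets of $\sigma$, we apply this to the two functions
$$p^{-|Z|}\mathbf 1[Z\subseteq U]\qquad\text{and}\qquad p^{-|Z|}\mathbf 1[Z\subseteq U]\,\frac{2^{|C\cap U|}}{(1+p)^{|C|}}.$$
Both have mean at most 1, because $C$ and $Z$ are disjoint.

By Markov's inequality, with probability at least $3/4$, all $2(\ell+1)$ resulting random variables are at most $8(\ell+1)$. By Chebyshev's inequality, $|U|\ge pn/4$ with probability at least $1/2$. Fix a set $U$ and a run for which both events occur. From (3) and the bounds $8(\ell+1)3^\ell\le8^\ell$ and $6n\le8^\ell$, we obtain for every $j$
$$|Z_j|\le3\ell(\pi_j+1),\tag{4}$$
$$|Z_j|+|C_j\cap U|\le3\ell(\pi_j+1)+2p|C_j|.\tag{5}$$

*Much of $I$ survives.* We have $|I|\ge pn/(4h)$. A halving deletes fewer than $\eta pn$ members of $I$. At most an $\eta p$ fraction of the vertices deleted by a clear belong to $I$, so all clears together delete at most $\eta pn$ members. Any other member that leaves $C$ enters $Z$. Thus
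$$|Z_j|+|C_j\cap U|\ge\frac{pn}{4h}-(\ell+1)\eta pn\ge\frac{pn}{8h}.\tag{6}$$

*The output.* Let $J$ be the first $j<\ell$ with $|C_j|>MD_j$, and let $J=\ell$ if there is none. Take $C=C_J$. By (2), $\pi_J\le4\ell M$, and so
$$3\ell(\pi_J+1)\le15\ell^2M=\frac{pn}{16h}.$$
Now (5) and (6) give $|C|\ge n/(32h)$.

For $j<J$, set $\omega(s)=D_j$ on $Z_{j+1}\setminus Z_j$, and set $\omega=0$ elsewhere. Summing (2) gives $\pi_{j+1}\le8n/D_j$. Since $D_j\le2n$, inequality (4) yields $D_j|Z_{j+1}|\le30\ell n$. Hence $\sum_s\omega(s)\le30\ell^2n$.

An edge of $G[C]$ with label $D_j$ has no spoiler in $Z_j$. It therefore lies in $F_j$, which has maximum degree at most $D_j$. An edge with label $0$ lies in $F_J$. This graph has maximum degree at most $D_J<|C|/M$ if $J<\ell$, and has no edges if $J=\ell$. ■

**Proof of Theorem 2.2:** For $r=1,\dots,n$ in turn, obtain $C^r$ and $\omega_r$ by applying Lemma 2.3 to
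$$W_r=\Big\{s:\sum_{i<r}\omega_i(s)\le60\ell^2n\Big\}.$$
The earlier functions have total mass at most $30\ell^2n^2$, so $|W_r|\ge n/2$ as required. At the end, every vertex has $\sum_r\omega_r(s)\le60\ell^2n+2n\le61\ell^2n$. For a uniformly random $r$, every edge therefore satisfies
$$\mathbf E\,\omega_r(e)\le61k\ell^2.\tag{7}$$

Put $a=n/(32h)$. Choose $r$ uniformly, and form $B$ by keeping each vertex of $C^r$ independently with probability $a/|C^r|$. Let $(r',B')$ be an independent copy of $(r,B)$. Then
$$X:=\mathbf E|B\cap B'|=\sum_v\Pr[v\in B]^2\ge\frac{a^2}n=\frac a{32h}.$$

We bound the expected number of edges of $G[B\cap B']$. Condition on $r,r'$ and on $v\in B\cap B'$. By part 3 of the lemma, the expected number of edges from $v$ to $B$ with $\omega_r(e)=0$ is at most $a/M$. The same holds for $B'$ and $\omega_{r'}$. So edges with a zero label under either function contribute at most $(a/M)X=2880kh\ell^3X$.

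For the other edges, by symmetry it suffices to count those with $0<\omega_r(e)\le\omega_{r'}(e)$ and double the result. Condition on $(r,B)$. By (7), Markov's inequality and part 2 of the lemma, their expected number is at most
$$\sum_{e\in E(G[B]),\ \omega_r(e)>0}\frac{61k\ell^2}{\omega_r(e)}\le61k\ell^2\cdot\frac{\ell|B|}2.$$
After doubling and averaging, the contribution is at most $61k\ell^3a\le1952kh\ell^3X$.

Thus $G[B\cap B']$ has at most $\Delta X$ edges in expectation, where $\Delta=4832kh\ell^3$. Keep each of its vertices independently with probability $1/(2\Delta)$, and delete one end of every surviving edge. The resulting independent set has expected size at least
$$\frac X{2\Delta}-\frac{\Delta X}{4\Delta^2}=\frac X{4\Delta}\ge\frac{n}{2\cdot10^7kh^3\ell^3}.\qquad■$$

### 2.2 General nonnegative matrices

We use an elementary fact to remove the profits. Every nonempty set $R$ of columns has a subset $V$ with
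$$|V|\min_{j\in V}w_j\ge\frac{w(R)}{1+\ln n}.\tag{8}$$
Indeed, otherwise the $j$-th largest profit would be below $w(R)/(j(1+\ln n))$ for every $j$, and these profits would sum to less than $w(R)$.

**Lemma 2.4** $\Gamma_\delta(A)=O(\delta^{-1}h(A)^3\log^6N)$.

**Proof:** Take an instance with slack $\delta$. Discard the columns of profit zero, and then the rows of capacity zero, which have become zero rows. Scale the rows so that each capacity is 1. Scaling does not affect which pairs are isolated. Set
$$k=\lceil\log(4m)\rceil,\qquad\tau=\frac\delta{k+1},\qquad\tau'=\frac\tau{k+1},\qquad\mu=\frac{k\tau'}6=\Theta(\delta/k).$$
Call an entry *large* if it is at least $\tau$, and *tiny* if it is less than $\tau'$.

Let $x$ be an optimal fractional solution, and put each column $j$ in $R$ independently with probability $\mu x_j$. Call $R$ *good* if every row, restricted to $R$, has at most $k$ entries that are not tiny, and has tiny entries summing to less than $\tau$.

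Condition on $j\in R$ and fix a row. Over the columns of $R\setminus\{j\}$, consider the number of entries that are not tiny, and the sum of the tiny entries divided by $\tau'$. Each is a sum of independent $[0,1]$ variables, with total mean at most $\mu/\tau'=k/6$. By the Chernoff bound, each reaches $k$ with probability at most $(e/6)^k\le1/(4m)$. Hence $R$ is good with conditional probability at least $1/2$. Summing over $j$, we find a good $R$ with $w(R)\ge\mu\,\mathrm{LP}/2$. Choose $V\subseteq R$ as in (8).

Define a graph $G$ on $V$ by joining $u$ and $v$ if both are large in some row. Fix one such row for each edge. Let $S_{uv}$ consist of the other columns of $V$ that are not tiny in this row, so $|S_{uv}|\le k$.

Suppose $u,v\in U\subseteq V$ and $S_{uv}\cap U=\emptyset$. The other entries of that row in $U$ then sum to less than $\tau$, so the row isolates $\{u,v\}$. Thus $G_U[U]$ is a subgraph of $G_A(U)$, and Theorem 2.2 applies with $h=h(A)$. It gives an independent set of $G$ of size $\Omega(|V|/(kh^3\log^3N))$.

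This set has at most one large entry in each row. Its load on a row is at most $(1-\delta)+k\tau+\tau=1$, so it is feasible. By (8), its profit is
$$\Omega\Big(\frac{\mu\,\mathrm{LP}}{kh^3\log^4N}\Big)=\Omega\Big(\frac{\delta\,\mathrm{LP}}{h^3\log^6N}\Big).\qquad■$$

### 2.3 Three ones per row

The following lemma completes the proof of Theorem 1.2.

**Lemma 2.5** *If a $\{0,1\}$ matrix $A$ has at most three ones per row, then $\Gamma(A)=O(h(A)^2\log^2N)$.*

**Proof:** Write $h=h(A)$. Let $R$ be the set of columns that meet no row of capacity zero, so $\mathrm{LP}\le w(R)$. Choose $V$ as in (8). It suffices to find $\Omega(|V|/(h^2\log N))$ columns of $V$, no two of which share a row.

For $T\subseteq V$, let $\overline T$ consist of $T$ and all $v\in V$ that lie in a common row with two members of $T$. Let $U$ be a uniformly random subset of $V$. The expected number of sets $T$ with $\overline T\subseteq U$ and $|\overline T|>|T|\log n+3$ is at most
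$$\sum_j\binom nj\frac{n^{-j}}8\le\frac e8<\frac12.$$
So we may fix a set $U$ with $|U|\ge|V|/2$ for which there is no such $T$.

Take an independent set $I$ of $G_A(U)$ with $|I|\ge|V|/(2h)$. Let $T\subseteq I$ be maximal such that no row has three ones in $T$. By maximality, $I\subseteq\overline T$. Also $\overline T\subseteq U$, since a row with two ones in $T$ and its third outside $U$ would give an edge of $G_A(U)$ inside $I$. Hence $|T|\ge|I|/(\log n+3)$.

Any two members of $T$ that share a row are adjacent in $G_A(T)$. This graph has an independent set of size at least $|T|/h$, which is the required set. ■

## 3 Hardness on a Fixed Matrix

By Lemma 2.1, the capacities can select any spanning subgraph of $G_A(U)$. We show that these subgraphs include hard instances of independent set.

We use the theorem of Håstad [16] and Zuckerman [23] in its gap form. For every $\gamma\in(0,1/2)$, there is a polynomial time map from 3SAT formulas to graphs $H$ with the following property, where $q=|V(H)|\ge2$. If the formula is satisfiable then $\alpha(H)\ge q^{1-\gamma}$, and otherwise $\alpha(H)\le q^\gamma$.

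Our construction intersects the given graph with a randomized graph product, of the kind introduced by Berman and Schnitger [4].

**Lemma 3.1** *Fix $\gamma\in(0,1/9]$. Let $G$ be a graph on $n$ vertices, let $\alpha=\alpha(G)$, and suppose $h=n/\alpha$ is sufficiently large in terms of $\gamma$. Let $H$ have $q$ vertices, with $2\le q\le h^\gamma$. Given $G$, $h$ and $H$, one can sample in polynomial time a spanning subgraph $G'$ of $G$ such that, with probability at least $3/4$:*

1. *if $\alpha(H)\ge q^{1-\gamma}$, then $\alpha(G')\ge\alpha h^{1-7\gamma}$;*
2. *if $\alpha(H)\le q^\gamma$, then $\alpha(G')<\alpha h^{2\gamma}$.*

**Proof:** Let $r$ be the least integer with $q^r\ge h^5$. Then $q^r\le h^6$. Since $h$ is large, we also have $r\le h^\gamma$ and $q^r\ge(2eh)^4$. Choose independent, uniformly random maps $\phi_1,\dots,\phi_r:V(G)\to V(H)$. Keep an edge of $G$ in $G'$ if some $\phi_i$ maps it to an edge of $H$.

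For part 1, fix a maximum independent set of $H$. The vertices that every $\phi_i$ sends into it are independent in $G'$. Their number is binomial with mean at least $nq^{-\gamma r}\ge\alpha h^{1-6\gamma}$, and Chebyshev's inequality gives the claim.

For part 2, put $y=\alpha qr\le\alpha h^{2\gamma}$ and fix $I\subseteq V(G)$ with $|I|=y$. We count the maps $\phi:I\to V(H)$ that send no edge of $G[I]$ to an edge of $H$. Given such a map, choose for each $a\in V(H)$ a maximal independent set $T_a$ of $G[\phi^{-1}(a)]$. The number of possible tuples $(T_a)$ is at most
$$\Big(\sum_{i\le\alpha}\binom ni\Big)^q\le(eh)^{\alpha q}.$$

Fix the tuple. For $v\in I$, let $\Lambda(v)$ be the set of those $a$ for which $T_a$ contains $v$ or a neighbour of $v$. By maximality, $\phi(v)\in\Lambda(v)$. By the condition on $\phi$, the vertex $\phi(v)$ has no $H$-neighbour in $\Lambda(v)$. So $\phi(v)$ is an isolated vertex of $H[\Lambda(v)]$. These isolated vertices form an independent set determined by the tuple, which leaves at most $\alpha(H)$ choices for $\phi(v)$.

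The probability that $I$ is independent in $G'$ is therefore at most
$$\big((eh)^{\alpha q}(\alpha(H)/q)^y\big)^r\le(eh)^yq^{-ry/2}\le(eh)^y(2eh)^{-2y}.$$
There are at most $(en/y)^y\le(eh)^y$ choices of $I$. Hence $\Pr[\alpha(G')\ge y]\le4^{-y}\le1/4$. ■

**Proof of Theorem 1.3:** Let $h=h(A)$ be attained by $U$, and suppose $\rho(A)<h^{1-\epsilon}$. We must show that $h\le(\log N)^{O(1)}$, so we may assume that $h$ is large. Put $\gamma=\epsilon/9$. For a constant $\kappa\in(0,1)$, formulas of length $s=\lfloor h^\kappa\rfloor$ map to graphs $H$ with at most $h^\gamma$ vertices.

Given such a formula, apply Lemma 3.1 with $G=G_A(U)$. Apply Lemma 2.1 to the resulting $G'$, and let $w$ be the indicator vector of $U$. This gives an instance on $A$ with $\mathrm{OPT}=\alpha(G')$.

The two bounds in Lemma 3.1 differ by the factor $h^{1-9\gamma}>\rho(A)$. A threshold therefore separates the estimator's outputs in the two cases. We may take it to be the largest output over subgraphs with $\alpha(G')<\alpha h^{2\gamma}$, so it has polynomial length.

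Hardwire $A$, $U$, $h$ and the threshold. Take a majority over $O(s)$ repetitions and fix the random bits, as in Adleman's argument [1]. The result is a circuit of size $N^{O(1)}$ for 3SAT at length $s$. By (CH), $s^\beta=O(\log N)$, and so $h\le(\log N)^{O(1)}$. ■

**Proof of Theorem 1.1:** For every $\epsilon'\in(0,1)$, Theorem 1.3 gives
$$h(A)\le\rho(A)^{1/(1-\epsilon')}(\log N)^{O(1)}.\tag{9}$$
Choose $\epsilon'$ with $3/(1-\epsilon')\le3+\epsilon$, and substitute in Theorem 1.2. ■

## 4 Applications to Demand Problems and Graph Classes

### 4.1 From unit demands to general demands

**Proof of Theorem 1.4:** The instances used to prove (9) have positive integer capacities. So (9) holds for an estimator that handles only unit demand instances. Combine it with Theorem 1.2 and inequality (1). ■

Thus, at the polylogarithmic scale, neither cutting planes nor demands change what can be estimated.

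**Corollary 4.1** *Assume (CH). For any class of $\{0,1\}$ matrices, the following are equivalent.*

1. *The unit demand problem has an estimator with ratio $(\log N)^{O(1)}$.*
2. *$h(A)\le(\log N)^{O(1)}$ throughout the class.*
3. *$\Gamma^{dem}(A)\le(\log N)^{O(1)}$ throughout the class.*
4. *The demand version has an estimator with ratio $(\log N)^{O(1)}$.*

**Proof:** Statement 1 implies 2 by (9), and 2 implies 3 by Theorem 1.2 and (1). The natural relaxation shows that 3 implies 4. Finally, 4 implies 1 by taking $d=1$. Zero capacities can be raised to 1 once the columns they exclude are given profit zero. ■

**Finding solutions:** Suppose a polynomial time unit demand algorithm returns feasible solutions of profit at least $\mathrm{OPT}/\rho$. Their profit is then at least $\mathrm{LP}/(\rho\Gamma(A))$. The proof of (1) is algorithmic [11, Section 3.1]: it turns such a procedure into one for the demand version, losing a factor of $11.542$. Under (CH), we therefore obtain a $\rho^{4+\epsilon}(\log N)^{O(1)}$-approximation algorithm for the demand version.

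### 4.2 Cutting planes that help only for unit demands

The matrices of Theorem 1.5 come from the following set system. Its analysis adapts a counting argument of Alon and Rödl [2].

**Lemma 4.2** *Let $q$ be a large prime, $n=q^2$ and $t=2\lceil6q\ln^2q\rceil$. In randomized polynomial time, one can construct sets $L_s\subseteq\{s+1,\dots,n\}$, for $1\le s\le n$, such that any two share at most one element and none has size exactly one. With probability $1-o(1)$, the graph $K$ that joins each $s$ to all of $L_s$ has $\alpha(K)\le t$.*

**Proof:** The plane $\mathbf F_q^2$ has $n$ points and $n$ non-vertical lines. Assign a point and a line to each index, using two independent random bijections. Let $L_s$ consist of the indices $j>s$ whose point lies on the line of $s$. Two of these sets share at most one element.

Put $z=t/2$. An independent set of size $z$ in $K$ gives a sequence of $z$ point-line pairs in which no point lies on an earlier line. We count such sequences. At a given step, let $Q$ be the set of points on no earlier line. The next point must belong to $Q$. Call a line *poor* if it contains fewer than $|Q|/(2q)$ points of $Q$.

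For a uniformly random line, the number of its points in $Q$ has mean $|Q|/q$. Its variance is at most its mean, because two points lie on at most one line. By Chebyshev's inequality there are at most $4q^3/|Q|$ poor lines. A step that uses a poor line thus has at most $4q^3$ choices.

Any other step has at most $q^4$ choices, and it multiplies $|Q|$ by at most $1-1/(2q)$. There are at most $4q\ln q+1\le5q\ln q$ such steps. So the number of sequences is at most $2^z(4q^3)^zq^{5q\ln q}$.

Since $z\le n/2$, a given set of $z$ indices receives a given sequence with probability at most $(4/q^4)^z$. The expected number of independent sets of size $z$ is at most
$$(eq^2/z)^z(32/q)^ze^{5q\ln^2q}\le e^{-z+5q\ln^2q}=o(1).$$

Finally, empty every $L_s$ of size one. Each vertex loses at most one edge to a later vertex, so the deleted edges form a forest. Hence $\alpha(K)$ at most doubles. ■

**Proof of Theorem 1.5:** Take a system from Lemma 4.2 with $\alpha(K)\le t$. The matrix $A$ has one row for each pair $u<v$, with ones in columns $u$ and $v$. If $u,v\in L_s$ for some $s$, necessarily unique, the row has a third one in column $s$. The sets $L_s$ can be read off from $A$. Our class consists of all these matrices.

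*The natural relaxation.* With unit capacities and profits, any two columns conflict, while $x=1/3$ is feasible. So $\Gamma(A)\ge n/3$.

*The stronger formulation.* As before, we may assume that all capacities are at least 1. Let $X_s$ be the set of $j\in L_s$ such that no row of capacity 1 contains both $s$ and $j$. Add variables $\lambda_1,\dots,\lambda_n\ge0$ and the constraints
$$\sum_s\lambda_s\le t,\qquad x_j\le\lambda_j+\sum_{s:\,j\in X_s}\lambda_s\quad(1\le j\le n).\tag{10}$$
Their projection onto $x$ is a family of cutting planes that can be separated in polynomial time.

To check validity, scan a feasible set $P$ in increasing order. Mark an element unless it lies in $L_s$ for some marked $s$. The marked elements are independent in $K$, so there are at most $t$ of them. An unmarked $j\in P$ lies in $L_s$ for some marked $s$. Since $\{s,j\}$ is feasible, it lies in $X_s$. So (10) holds when $\lambda$ is the indicator vector of the marked elements.

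By (10), every fractional solution satisfies $wx\le t\max_sw(\{s\}\cup X_s)$. We split $\{s\}\cup X_s$ into three feasible sets, one of which is $\{s\}$. Each $j\in L_s$ has at most one later neighbour in $K[L_s]$, because $|L_j\cap L_s|\le1$. Thus $K[L_s]$ is a forest, and $X_s$ splits into two independent sets of $K$.

Let $Y\subseteq L_s$ be independent in $K$. In a row with three ones, the first column is adjacent in $K$ to the other two. Consequently:

> (∗) A row with at least two ones in $Y$ has exactly two, and it has a third one in column $s$.

If $Y\subseteq X_s$, such a row has capacity at least 2, so $Y$ is feasible. The strengthened formulation therefore has gap at most $3t=O(\sqrt n\log^2n)$. The best of the $3n$ sets just described achieves this ratio.

*The value of $h(A)$.* The same scan covers any set $U$ by at most $t$ sets $\{s\}\cup(L_s\cap U)$ with $s\in U$. By (∗), each of these splits into three independent sets of $G_A(U)$. So $h(A)\le3t$.

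*Demands.* Let $H$ be any graph on $\{1,\dots,n\}$, and put $d_j=n^2+j$. Give the row of the pair $u<v$ capacity $d_u+d_v-1$ if $uv\in E(H)$, and capacity $3d_{\max}$ otherwise. Then $d_{\max}\le b_{\min}$ and $d_{\max}\le(1+1/n)d_{\min}$.

The third column $s$ of this row, if there is one, has $d_s<d_u<d_v$. So the row is violated exactly when $uv\in E(H)$ and both $u$ and $v$ are chosen. The feasible sets are precisely the independent sets of $H$.

Any graph can be padded to a prime square number of vertices, with a constant factor increase, by adding vertices of profit zero. Lemma 4.2 supplies a matrix of our class with high probability. Part 3 now follows from the theorem of Håstad and Zuckerman. ■

Since $N=O(n^3)$ for these matrices, no exponent below 2 is possible in Theorems 1.1, 1.2 or 1.4.

### 4.3 Independent sets in subgraph-closed classes

Lemma 3.1 also turns Ramsey-type constructions into hardness results.

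**Corollary 4.3** *Let $\theta>0$. Suppose that a subgraph-closed class contains, for all large $n$, an $n$-vertex graph $G$ with $\alpha(G)\le n^{1-\theta+o(1)}$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, maximum independent set in this class has no polynomial time $n^{\theta-\epsilon}$-approximation, for any fixed $\epsilon>0$.*

**Proof:** Fix a small $\gamma$. For each input length, hardwire such a graph $G$, of polynomial size and large enough for Lemma 3.1 to apply. The graph $G'$ belongs to the class, and the gap $h^{1-9\gamma}$ exceeds $n^{\theta-\epsilon}$. Fix the random bits as in the proof of Theorem 1.3. ■

Triangle-free Ramsey graphs [17] give $\theta=1/2$. This recovers the exponent that Bonnet [5] proved under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

For $K_4$-free graphs, the bound $r(4,t)=\Omega(t^3/\log^4t)$ of Mattheus and Verstraëte [21] gives $\theta=2/3$. This exponent is tight, because the usual Ramsey argument finds an independent set of size $\Omega(n^{1/3})$ in polynomial time. If all degrees are below $n^{2/3}$, the greedy algorithm does so. Otherwise some neighbourhood is a triangle-free graph on at least $n^{2/3}$ vertices, and within it either a neighbourhood or a greedy solution is large enough.

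## 5 Conclusions

The main question left open is the best exponent in Theorems 1.1, 1.2 and 1.4. It lies between 2 and 3, and we have determined it only for $\{0,1\}$ matrices with at most three ones per row. For finding solutions to the demand version, as opposed to estimating their value, our exponent is 4. It would be useful to remove this extra loss.

Our reduction receives the matrix and a set of its columns as advice, which is why we assume a circuit lower bound. For efficiently constructible classes, a uniform assumption may suffice. The arguments also need an explicit matrix with unrestricted capacities and profits. They do not apply directly to path formulations, where exponentially many columns share the profit of one commodity. An extension to that setting could turn known integrality gaps for routing problems into hardness results.

## References

[1] L. Adleman. Two theorems on random polynomial time. *Proc. of IEEE FOCS*, 1978.

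[2] N. Alon and V. Rödl. Sharp bounds for some multicolor Ramsey numbers. *Combinatorica*, 25, 2005.

[3] C. Berge. Balanced matrices. *Mathematical Programming*, 2, 1972.

[4] P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 96, 1992.

[5] É. Bonnet. Tight inapproximability of Max Independent Set in triangle-free graphs. arXiv:2608.06493, 2026.

[6] É. Bonnet, S. Thomassé, X. T. Tran and R. Watrigant. An algorithmic weakening of the Erdős–Hajnal conjecture. arXiv:2004.12166, 2020.

[7] P. Bonsma, J. Schulz and A. Wiese. A constant-factor approximation algorithm for unsplittable flow on paths. *SIAM J. Computing*, 43, 2014.

[8] A. Chakrabarti, C. Chekuri, A. Gupta and A. Kumar. Approximation algorithms for the unsplittable flow problem. *Algorithmica*, 47, 2007.

[9] T. M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete and Computational Geometry*, 48, 2012.

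[10] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM J. Computing*, 33, 2004.

[11] C. Chekuri, M. Mydlarz and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Transactions on Algorithms*, 3(3), Article 27, 2007.

[12] C. Chekuri, K. Quanrud and M. R. Torres. $\ell_1$-sparsity approximation bounds for packing integer programs. arXiv:1902.08698, 2019.

[13] A. Ene, S. Har-Peled and B. Raichel. Geometric packing under nonuniform constraints. *SIAM J. Computing*, 46, 2017.

[14] U. Feige and S. Jozeph. Universal factor graphs. *Proc. of ICALP*, 2012.

[15] E. Harb. Improved integrality gap for multicommodity flow on trees. arXiv:2609.07949, 2026.

[16] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182, 1999.

[17] J. H. Kim. The Ramsey number $R(3,t)$ has order of magnitude $t^2/\log t$. *Random Structures and Algorithms*, 7, 1995.

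[18] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

[19] S. G. Kolliopoulos and C. Stein. Approximating disjoint-path problems using packing integer programs. *Mathematical Programming*, 99, 2004.

[20] A. Kumar, R. Manokaran, M. Tulsiani and N. K. Vishnoi. On LP-based approximability for strict CSPs. *Proc. of ACM-SIAM SODA*, 2011.

[21] S. Mattheus and J. Verstraëte. The asymptotics of $r(4,t)$. *Annals of Mathematics*, 199, 2024.

[22] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *Proc. of ACM STOC*, 2008.

[23] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.
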